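\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,mathtools,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_{\sin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\dd}{\,d}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\scal}{\langle}{\rangle}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ent}{Ent}
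\DeclareMathOperator{\prox}{prox}

\title{Gradient complexity of sampling under arbitrary\\ convex constraints and penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from $\pi\propto e^{-f-g}$ on $\R^d$, where $f$ is smooth and strongly convex with condition number $\kappa$, and $g$ is a known convex function, possibly nonsmooth or infinite. Given the mode of $\pi$ and unrestricted access to $g$, we reach accuracy $\eps$ in total variation and in rescaled Wasserstein distance with an expected number of evaluations of $\nabla f$ of order
$(\kappa^{1/2}d^{1/4}+\kappa^{2/3}d^{1/6})\log^3(\kappa d/\eps)$.
The bound does not depend on $g$ and needs no warm start. To our knowledge, the best previous bound for general convex $g$ was of order $\kappa\sqrt d$, up to logarithms.
\end{abstract}

\section{Introduction}

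Many distributions of practical interest have the composite form
\begin{equation}\label{eq:target}
\pi\propto e^{-V},\qquad V=f+g,
\end{equation}
where $f$ is smooth but expensive to evaluate, while $g$ is known explicitly but need not be smooth. Typically $f$ is a negative log-likelihood, and $g$ is an $\ell^1$ or total variation penalty, or the indicator of a convex constraint.

When $g=0$, Pedrotti and Whalley \cite{PW26} proved that the unadjusted Langevin algorithm reaches accuracy $\eps$ in the rescaled Wasserstein distance $\sqrt\alpha W_2$ after about $\kappa\sqrt d/\eps$ steps, using only the Hessian bounds $\alpha I_d\preccurlyeq\nabla^2V\preccurlyeq\beta I_d$, with $\kappa=\beta/\alpha$. More elaborate algorithms go below $\sqrt d$. These guarantees involve the smoothness of the whole potential, so a single constraint makes them void. In optimization there is no such loss, since accelerated proximal gradient methods need the same number of gradients of $f$ whatever the convex function $g$. It is natural to ask whether sampling can also be accelerated, and brought below $\sqrt d$, uniformly in $g$.

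\paragraph{Theoretical guarantees for composite targets}
We give a positive answer under the following assumption.

\begin{assumption}\label{ass:main}
The function $f\in C^2(\R^d)$ satisfies $\alpha I_d\preccurlyeq\nabla^2f\preccurlyeq\beta I_d$ with $0<\alpha\le\beta$, and $\kappa\coloneqq\beta/\alpha$. The function $g\colon\R^d\to(-\infty,\infty]$ is convex and lower semicontinuous, and its domain has nonempty interior.
\end{assumption}

An algorithm is given $\alpha$, $\beta$, $g$ and the minimizer $x_\star$ of $V$. It accesses $f$ only through evaluations of $\nabla f$, which we call \emph{queries}. Only queries are counted.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:main}, for every $\eps\in(0,\frac12]$, the algorithm of Section \ref{sec:proof} returns a random vector whose law $\hat\pi$ satisfies
\[
\TV(\hat\pi,\pi)\le\eps,\qquad \sqrt\alpha\,W_2(\hat\pi,\pi)\le\eps .
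\]
Its expected number of queries is at most
\begin{equation}\label{eq:complexity}
C\left(\kappa^{1/2}d^{1/4}+\kappa^{2/3}d^{1/6}\right)\log^3\frac{\kappa d}{\eps},
\end{equation}
where $C$ is a universal constant. If $g$ is finite and has a Lipschitz gradient, with an arbitrary constant, then also $\KL(\hat\pi\,\|\,\pi)\le\eps^2$.
\end{theorem}

The first term in \eqref{eq:complexity} dominates when $\kappa\le\sqrt d$. Taking $g$ to be a convex indicator gives the following statement, in which no geometric parameter of the constraint appears.

\begin{corollary}
Let $f$ be as in Assumption \ref{ass:main} with $\kappa\le\sqrt d$, and let $K$ be any known closed convex set with nonempty interior. Given the minimizer of $f$ on $K$, the measure $\pi\propto e^{-f}\mathbf 1_K$ can be sampled to accuracy $\eps\in(0,\frac12]$, in $\TV$ and in $\sqrt\alpha W_2$, with at most
\[
C\sqrt\kappa\,d^{1/4}\log^3(\kappa d/\eps)
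\]
queries in expectation.
\end{corollary}

Theorem \ref{thm:main} does not bound the work spent on $g$. After smoothing $g$ if necessary, the algorithm evaluates its proximal map, samples from Gaussians weighted by $e^{-g}$, and follows the exact Hamiltonian flow of $g$ plus a quadratic. We make no claim that the exponents in \eqref{eq:complexity} are optimal.

The algorithm freezes the gradient of $f$ and restores the missing force through small velocity kicks at random times, each of which costs one query. Plain unbiased kicks would produce too much entropy. We deform them by a one-dimensional transport map. Their contribution to a log-likelihood ratio is then a martingale plus an exponentially small remainder, however far the process is from equilibrium (Lemma \ref{lem:entropy}). We then show that the relative entropy contracts at an accelerated rate. The argument has two nested optimal transport steps and uses the convexity of $g$, but no bound on its derivatives (Lemmas \ref{lem:subgradient} and \ref{lem:epoch}).

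\subsubsection*{Literature overview}
Projected and proximal Langevin algorithms for \eqref{eq:target} are analysed in \cite{BEL18,Leh23,SR20}, with bounds that depend on $g$ and polynomially on $1/\eps$. The Poisson corrector of \cite{PW26} was applied to Lipschitz penalties in \cite{XZ26}. Bounds that are uniform in $g$ have been obtained with a \emph{restricted Gaussian oracle}, which samples Gaussians weighted by $e^{-g}$. Up to logarithms, they are $\kappa d$ in \cite{LST21} and $\kappa\sqrt d$ in \cite{LC26}, and the latter is the best gradient complexity for general convex $g$ of which we are aware. These two works use weaker access to $g$ than we do, and they also bound the number of oracle calls.

For $g=0$ much more is known. There are bounds of order $\kappa^{2/3}d^{1/3}$ \cite{CCRZ26} and $\kappa^{5/4}d^{1/4}\eps^{-1/2}$ \cite{CCLZ26c}. At bounded condition number there are bounds of order $d^{1/5}$ \cite{CCLZ26b} and, at constant accuracy, $d^{o(1)}$ \cite{OAI26}. We do not improve the dimension dependence in that case.

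Several ingredients come from earlier work. The alternation of harmonic half-turns with reflections of a Gaussian auxiliary variable is that of the proximal bouncy particle sampler \cite{CCLZ26a}, which needs about $\sqrt\kappa\,d^{1/4}$ queries for smooth targets from a warm start; see also \cite{YGC26}. Velocity jumps that replace a force are studied in \cite{BVD18,MRZ23}. Pairing the momentum with a Brenier displacement to obtain accelerated entropy decay is an idea of Lu \cite{Lu26}, and time-averaged entropy bounds along Hamiltonian flows appear in \cite{MSWW26}. Our use of a martingale to cancel local errors is modelled on \cite{PW26}, where the cancellation takes place in the coupling distance.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Until Section \ref{sec:removing} we work under the following qualitative condition.

\begin{assumption}\label{ass:regular}
The function $g$ is finite and differentiable, and $\nabla g$ is Lipschitz.
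\end{assumption}

The Lipschitz constant of $\nabla g$ only ensures that flows and moments are well defined. We write $\gamma$ for the standard Gaussian measure and its density, in any dimension, and $\norm{\cdot}$ for the $L^2$ norm of a random variable. Inside $\KL$, a random variable stands for its law. The letter $C$ denotes universal constants that may change from line to line. We recall four facts; see \cite{BGL14,Vil03,SW14} for the first three.

\begin{itemize}
\item[(F1)] Let $Q$ be $\theta$-strongly log-concave. Then
\[
\theta W_2^2(P,Q)\le2\KL(P\|Q)\le\theta^{-1}\int\abs{\nabla\log(dP/dQ)}^2\dd P .
\]
The second moment of $Q$ about its mode is at most $d/\theta$, and $Q*\gamma$ is $\frac{\theta}{1+\theta}$-strongly log-concave. If $\theta=1$ and $\varphi$ is $1$-Lipschitz, then $\operatorname{Var}_Q\varphi\le1$, $Q(\varphi\ge\int\varphi\dd Q+s)\le e^{-s^2/2}$ for $s\ge0$, and
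\begin{equation}\label{eq:change}
\norm{\varphi}_{L^2(P)}\le\norm{\varphi}_{L^2(Q)}+\sqrt{2\KL(P\|Q)} .
\end{equation}
\item[(F2)] For a random vector $v$ and a positive definite matrix $A$, the variational formula for the entropy gives
\[
\abs{\E v}^2\le2\KL(v\|\gamma),\qquad \E\scal{v,(I_d-A)v}+\log\det A\le2\KL(v\|\gamma).
\]
\item[(F3)] For densities $\rho,\rho'$ with finite second moments there is a Brenier map $S=\nabla\psi$, with $\psi$ convex, that pushes $\rho$ to $\rho'$. It satisfies $\rho=\rho'(S)\det\nabla S$ $\rho$-a.e., where $\nabla S$ is the Alexandrov Hessian of $\psi$. Any coupling with finite second moments that is induced by the gradient of a convex function is optimal for $W_2$.
\item[(F4)] If $P$ is centred and $P'$ is arbitrary, then $W_2^2(P,P')\le2\KL(P\|\gamma)+2\KL(P'\|\gamma)$ \cite{Fat18}.
\end{itemize}

\subsection{The algorithm}

\paragraph{Normalization and parameters}
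Translate so that $x_\star=0$. With one query, move the linear part of $f$ at $0$ into $g$. After subtracting constants we have $f(0)=0$, $\nabla f(0)=0$ and $g\ge g(0)=0$.

Let $c_0\in(0,\frac14]$ and $C_0\ge2$ be universal constants, to be fixed in this order. Set $\ell=\log(\kappa d/\eps)$ and $L=C_0\sqrt\ell\ge1$. A dilation of space changes neither $\kappa$ nor the statement of the theorem, so we may assume that
\[
\beta=\min\left\{(\sqrt d+L)^{-1},\,(\kappa d)^{-1/3}\right\},\qquad\alpha=\beta/\kappa .
\]
We also set
\[
c=c_0\min\{1,(\kappa\beta)^{-1/2}\},\qquad\lambda=c_0\sqrt\alpha,\qquad\zeta=2e^{-L^2/2}.
\]
These choices give $\beta\le\frac12$ and
\begin{equation}\label{eq:parameters}
\beta(\sqrt d+L)\le1,\qquad\beta c\le c_0\sqrt\alpha,\qquad\beta\sqrt d\le c/c_0 .
\end{equation}

For $y\in\R^d$ define
\[
V_y(x)=V(x)+\tfrac12\abs{x-y}^2,\qquad U(y)=-\log\int e^{-V_y},\qquad\pi_y=e^{U(y)-V_y}.
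\]
The joint density $\bm\pi(x,y)=\pi(x)\gamma(y-x)$ has $y$-marginal $\pi*\gamma\propto e^{-U}$, and its conditional laws $\pi_y$ are $1$-strongly log-concave. It is invariant under the reflection $(x,y)\mapsto(x,2x-y)$.

We need an approximation of $\pi_y$ that can be sampled with few queries. Starting from $x^{(0)}=0$, iterate $x^{(j+1)}=\prox_g(y-\nabla f(x^{(j)}))$, where $\prox_g(y)$ minimizes $g+\frac12\abs{\cdot-y}^2$. Stop at the first $j$ with $\abs{x^{(j+1)}-x^{(j)}}\le1$, and set
\[
\nu_y(x)\propto\exp\left(-g(x)-\scal{\nabla f(x^{(j)}),x}-\tfrac12\abs{x-y}^2\right).
\]
The iteration is a $\frac12$-contraction and $\abs{x^{(1)}}\le\abs y$, so this takes at most $2+\log_2(1+\abs y)$ queries. The measure $\nu_y$ is $1$-strongly log-concave with mode $x^{(j+1)}$, of norm at most $2\abs y$. By (F1),
\begin{equation}\label{eq:surrogate}
W_2(\nu_y,\pi_y)\le\norm{\nabla f-\nabla f(x^{(j)})}_{L^2(\nu_y)}\le\beta(\sqrt d+1)\le1 .
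\end{equation}

\paragraph{Kicks}
Let $a\colon\R\to\R$ be the odd function with $a'(s)=\min\{1,(2-\abs s/c)_+\}$, and let $b(s)=s-a(s)$. Thus $\abs a\le\frac32c$, the function $b$ vanishes on $[-c,c]$, and $a',b'$ are $\frac1c$-Lipschitz with values in $[0,1]$. For $h\in\R^d$ with $0<\sigma\coloneqq\abs h\le c/L$, consider the probability densities on $\R$
\[
p(\xi)=Z_h^{-1}e^{b(\sigma\xi)}\gamma(\xi),\qquad q(\xi)=(1-a(\sigma\xi))\gamma(\xi),
\]
where $Z_h$ is the normalizing constant. Let $\tau$ be the increasing map that pushes $p$ to $q$. The \emph{kick} $J_h\colon\R^d\to\R^d$ applies $\tau$ to the coordinate $\xi=\scal{v,h}/\sigma$ and leaves the orthogonal component of $v$ unchanged. We set $J_0=\mathrm{id}$ and $Z_0=1$. By construction,
\begin{equation}\label{eq:push}
(J_h)_\#\left(Z_h^{-1}e^{b(\scal{v,h})}\gamma\right)=\left(1-a(\scal{v,h})\right)\gamma .
\end{equation}

\paragraph{Half-turns}
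Let $T=3.14\ldots$ be the first positive zero of the sine. A \emph{half-turn around $y$, started at $x_0$}, is the following process on $[0,T]$. Draw $v_0\sim\gamma$ and $x'\sim\nu_y$ independently, and query $\nabla f(x')$. Write
\[
r(x)=\nabla f(x)-\nabla f(x'),\qquad\Lambda(x)=\frac{L\beta}{c}\abs{x-x'},\qquad h(x)=\frac{r(x)}{\Lambda(x)},
\]
with $h(x')=0$, so that $\abs h\le c/L$. Between jumps, follow the flow
\begin{equation}\label{eq:flow}
\dot x=v,\qquad\dot v=-\nabla g(x)-\nabla f(x')-(x-y)=-\nabla V_y(x)+r(x).
\end{equation}
At rate $\Lambda(x_t)$, query $\nabla f(x_t)$ and replace $v$ by $J_{h(x_t)}(v)$. Neither the flow nor the jump rate requires further queries. We denote by $M$ the number of kicks.

\paragraph{Epochs}
An \emph{epoch} started at $X_0$ sets $Y_1=X_0+G$, with an independent $G\sim\gamma$. For $k\ge1$, let $X_k$ be the final position of a half-turn around $Y_k$ started at $X_{k-1}$, and let
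\[
Y_{k+1}=2X_k-Y_k .
\]
The epoch stops after $N$ half-turns, where $N$ is independent of this chain and $\mathbb P(N=k)=\lambda(1-\lambda)^{k-1}$ for $k\ge1$. Let $X^{\mathrm{in}}$ be the position at an independent uniform time of the $N$-th half-turn. Let $X^{\mathrm{end}}=X_{N'}$, where $N'\in\{N-1,N\}$ is chosen by a fair coin. A second fair coin selects the output $X^+$ among $X^{\mathrm{in}}$ and $X^{\mathrm{end}}$.

The algorithm draws a point from $\mu_0\propto e^{-g(x)-\beta\abs x^2/2}$ and runs $\lceil C_1\ell\rceil$ consecutive epochs, for a large universal constant $C_1$.

\subsection{Proof for regular penalties}

Until $c_0$ is fixed in Lemma \ref{lem:epoch}, the constants $C$ depend on neither $c_0$ nor $C_0$.

\paragraph{Local error of a kick}
We first show that $J_h$ is close to the translation by $-h$.

\begin{lemma}\label{lem:kick}
If $\abs h\le c/L$, then $0\le\log Z_h\le\zeta$, and $J_h(v)=v-h+\omega h$ for a scalar $\omega=\omega_h(v)$ with
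\[
\abs{\omega}\le6c,\qquad\abs*{\int\omega\dd\gamma}\le3\sqrt\zeta .
\]
\end{lemma}

\begin{proof}
For $h=0$ take $\omega=0$. Otherwise $\omega=(\tau(\xi)-\xi+\sigma)/\sigma$, and $\sigma\le c\le\frac14$. Since $b$ is odd, $\log Z_h=\KL(\gamma\|p)\ge0$. Since $b(s)\le0$ for $s\le c$ and $b(s)\le s$ for $s>c$,
\[
Z_h-1\le\int_{c/\sigma}^\infty e^{\sigma\xi}\gamma(\xi)\dd\xi\le e^{\sigma^2/2}e^{-(c/\sigma-\sigma)^2/2}=e^{c-c^2/(2\sigma^2)}\le\zeta .
\]

The map $\tau+\sigma$ pushes $p$ to $\tilde q=q(\cdot-\sigma)$, and
\[
\log\frac{\tilde q(\xi)}{p(\xi)}=a(\sigma\xi)+\log\left(1-a(\sigma\xi-\sigma^2)\right)+\text{constant}.
\]
The derivative of this function is bounded in absolute value by
\[
\sigma\left(\frac{\sigma^2}{c}+\frac{3c/2}{1-3c/2}\right)\le4c\sigma .
\]
Moreover $(\log p)''\le-1+\sigma^2/c\le-\frac34$ a.e. Hence $\tilde q/p(\cdot-6c\sigma)$ is decreasing and $\tilde q/p(\cdot+6c\sigma)$ is increasing. A monotone likelihood ratio implies stochastic domination, so $\abs{\tau(\xi)+\sigma-\xi}\le6c\sigma$, that is, $\abs\omega\le6c$.

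Gaussian integration by parts gives $\int\xi\dd q=-\sigma+\sigma\int b'(\sigma\xi)\dd\gamma$ and $\int\xi\dd p=\sigma\int b'(\sigma\xi)\dd p$. Therefore $\int\omega\dd p=\int b'(\sigma\xi)\dd(\gamma-p)$, and by Pinsker's inequality
\[
\abs*{\int\omega\dd\gamma}\le(1+12c)\TV(p,\gamma)\le4\sqrt{\zeta/2}\le3\sqrt\zeta.\qedhere
\]
\end{proof}

In particular the jumps are bounded, while the jump rate and the vector field in \eqref{eq:flow} grow at most linearly in $(x,v,x',y)$. By Gr\"onwall's lemma, a half-turn does not explode. If its data have finite second moments, then $\sup_{t\le T}\E[\abs{x_t}^2+\abs{v_t}^2]$ and $\E M$ are finite. The mean force exerted by the kicks is $\Lambda(J_h(v)-v)=-r+\omega r$, so that
\begin{equation}\label{eq:momentum}
v_t+\int_0^t\left(\nabla V_y(x_s)-\omega_sr_s\right)\dd s\quad\text{is a martingale},
\end{equation}
where $r_s=r(x_s)$ and $\omega_s=\omega_{h(x_s)}(v_s)$.

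\paragraph{Entropy production}
In the next three lemmas we consider a half-turn around a fixed $y$, started at a random $x_0$ with $\KL(x_0\|\pi_y)<\infty$. We set
\begin{equation}\label{eq:K}
\KK=\KL(x_0\|\pi_y)+\zeta\,\E M .
\end{equation}

\begin{lemma}\label{lem:entropy}
For all $t\in[0,T]$ we have $\KL\left((x_t,v_t,x')\,\|\,\pi_y\otimes\gamma\otimes\nu_y\right)\le\KK$.
\end{lemma}

\begin{proof}
Since $x'\sim\nu_y$ is independent of $(x_0,v_0)$, by the chain rule we may fix $x'$. Write $z=(x,v)$ and $\Pi=\pi_y\otimes\gamma$. Regard $a=a(\scal{v,h(x)})$, $b=b(\scal{v,h(x)})$ and $Z=Z_{h(x)}$ as functions of $z$, and let $J(z)=(x,J_{h(x)}(v))$. The flow $\phi_t$ of \eqref{eq:flow} preserves Lebesgue measure, and along it
\begin{equation}\label{eq:along}
\frac d{dt}\log\Pi=-\scal{v,r}=-\Lambda(a+b).
\end{equation}
Consider the functional
\[
A_t=\Bigg(\int_0^t(\Lambda b)(z_s)\dd s-\sum_{\text{kicks }s\le t}b(z_{s-})\Bigg)+\sum_{\text{kicks }s\le t}\log Z(z_{s-}).
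\]
The term in parentheses is a martingale, because $\Lambda\abs b\le\beta\abs v\abs{x-x'}$ is integrable. Hence $\E A_t\le\zeta\,\E M$ by Lemma \ref{lem:kick}.

We claim that, for the process started from $\Pi$ and every $\varphi\ge0$,
\begin{equation}\label{eq:subinvariant}
\E_\Pi\left[\varphi(z_t)e^{-A_t}\right]\le\int\varphi\dd\Pi .
\end{equation}
Let $m^n_t$ be the measure defined by the left-hand side, restricted to paths with fewer than $n$ kicks up to time $t$. For a measure $m$, put $Q_tm=(\phi_t)_\#\big(e^{-\int_0^t(\Lambda(1+b))\circ\phi_s\dd s}\,m\big)$. Decomposing a path at its last kick gives
\[
m^0_t=0,\qquad m_t^{n+1}=Q_t\Pi+\int_0^tQ_{t-s}J_\#\left(\Lambda Z^{-1}e^bm^n_s\right)\dd s .
\]
By \eqref{eq:push}, $J_\#(\Lambda Z^{-1}e^b\Pi)=\Lambda(1-a)\Pi$. By \eqref{eq:along}, along the flow we have
\[
\frac d{dt}\left(\Pi\,e^{\int_0^t\Lambda(1+b)}\right)=\Lambda(1-a)\,\Pi\,e^{\int_0^t\Lambda(1+b)} .
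\]
Since $\phi_t$ preserves volume, this integrates to $\Pi=Q_t\Pi+\int_0^tQ_{t-s}(\Lambda(1-a)\Pi)\dd s$. Thus $\Pi$ is a fixed point of the above monotone recursion, and $m^n_t\le\Pi$ by induction. Letting $n\to\infty$ proves \eqref{eq:subinvariant}.

Now let $z_0$ have density $\chi$ with respect to $\Pi$. For bounded $\psi$, \eqref{eq:subinvariant} gives $\E[e^{\psi(z_t)-A_t}/\chi(z_0)]\le\int e^\psi\dd\Pi$. By Jensen's inequality,
\[
\E\psi(z_t)-\log\int e^\psi\dd\Pi\le\E\log\chi(z_0)+\E A_t\le\KL(x_0\|\pi_y)+\zeta\,\E M .
\]
The supremum of the left-hand side over $\psi$ is $\KL(z_t\|\Pi)$.
\end{proof}

\begin{lemma}\label{lem:residual}
For all $t\in[0,T]$ and $w\in\R^d$,
\begin{align}
\norm{x_t-x'}&\le3\sqrt d+2\sqrt\KK,\label{eq:r1}\\
\norm[\big]{(\abs{x_t-x'}-3\sqrt d-2L)_+}&\le\zeta+2\sqrt\KK,\label{eq:r2}\\
\norm{\scal{w,r_t}}&\le\beta\abs w(2+2\sqrt\KK).\label{eq:r3}
\end{align}
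\end{lemma}

\begin{proof}
The three functions of $(x,x')$ are Lipschitz with constants $\sqrt2$, $\sqrt2$ and $\sqrt2\beta\abs w$. By \eqref{eq:change} and Lemma \ref{lem:entropy}, it suffices to prove the bounds under $\pi_y\otimes\nu_y$ with $\KK=0$. There, (F1) and \eqref{eq:surrogate} give $\E\abs{x-x'}^2\le2d+1\le9d$. By concentration, the square of the second norm is at most $\int_0^\infty2se^{-(2L+s)^2/4}\dd s\le4e^{-L^2}=\zeta^2$. Finally, $\scal{w,r}$ has variance at most $2\beta^2\abs w^2$, and its mean is at most $\beta\abs w$ in absolute value by \eqref{eq:surrogate}.
\end{proof}

The bound \eqref{eq:r3} contains no factor $\sqrt d$. This is the reason for freezing the gradient at a random point $x'\sim\nu_y$.

\paragraph{The mean force of a half-turn}
Let $\rho_t=\law(x_t)$ and define
\begin{equation}\label{eq:Delta}
\rho=\frac1T\int_0^T\rho_t\dd t,\qquad\Delta=\KK-\KL(\rho\|\pi_y)\in[0,\KK],\qquad F=y-\frac{\E x_0+\E x_T}2 .
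\end{equation}
The quantity $\Delta$ measures the entropy lost by keeping only the position at a random time. The next lemma shows that $F$ is a subgradient of $U$ at $y$, up to an error governed by $\Delta$.

\begin{lemma}\label{lem:subgradient}
If $c_0$ is small enough, then for every $w\in\R^d$
\[
U(y)-U(y-w)+\tfrac12\KK\le\scal{w,F}+C\left(\Delta+c_0^2\alpha\abs w^2+\zeta/c^2\right).
\]
\end{lemma}

\begin{proof}
Let $\Es$ and $\norm\cdot_{\sin}$ denote the expectation and the $L^2$ norm at an independent time $t$ with density $\frac12\sin t$ on $[0,T]$. Let $\rho_{\sin}\le2\rho$ be the corresponding law of $x_t$. By \eqref{eq:momentum}, the function $n(t)=\E x_t-y$ satisfies $n''+n=-\E[\nabla V(x_t)-\omega_tr_t]$. Since $\int_0^T(n''+n)\sin t\dd t=n(0)+n(T)$, we obtain
\begin{equation}\label{eq:force}
F=\Es\left[\nabla V(x_t)-\omega_tr_t\right].
\end{equation}

\emph{Step 1: dissipation.} Set $D_t=\KK-\KL(\rho_t\|\pi_y)+\KL(\rho_t\|\rho)$. By Lemma \ref{lem:entropy} and the chain rule,
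\begin{equation}\label{eq:D}
\KL\left((x_t,v_t,x')\,\|\,\rho_t\otimes\gamma\otimes\nu_y\right)+\KL(\rho_t\|\rho)\le D_t .
\end{equation}
For a.e.\ $t$ we have $\int\log(\rho/\pi_y)\dd\rho_t=\KK-D_t$. Therefore
\begin{equation}\label{eq:Daverage}
\frac1T\int_0^TD_t\dd t=\Delta,\qquad\Es D_t\le2\Delta,\qquad\int\log\frac{\rho}{\pi_y}\dd\rho_{\sin}\ge\KK-2\Delta .
\end{equation}

\emph{Step 2: transport.} Let $S=\nabla\psi$ be the Brenier map from $\rho$ to $\pi_{y-w}$, and let $u(x)=x-S(x)-w$. Note that $S(x)-(y-w)=(x-y)-u(x)$. By convexity of $V$,
\[
V_y(x)-V_{y-w}(S(x))\le\scal{w,\nabla V(x)}+\scal{u(x),\nabla V_y(x)}-\tfrac12\abs{u(x)}^2 .
\]
Together with the change of variables in (F3), this gives, $\rho$-a.e.,
\begin{equation}\label{eq:pointwise}
U(y)-U(y-w)+\log\frac\rho{\pi_y}+\frac12\abs u^2\le\scal{w,\nabla V}+\scal{u,\nabla V_y}+\log\det\nabla S .
\end{equation}
Next we claim that
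\begin{equation}\label{eq:virial}
\Es\scal{u(x_t),\nabla V_y(x_t)-\omega_tr_t}\le\Es\scal{v_t,(I_d-\nabla S(x_t))v_t}+B,
\end{equation}
where $B=\frac12\int_0^T\cos t\;\E\scal{v_t,u(x_t)}\dd t$. If $S$ is replaced by a smooth Lipschitz map, \eqref{eq:virial} holds with equality. To see this, differentiate $\E\scal{v_t,u(x_t)}$ using \eqref{eq:momentum}, multiply by $\frac12\sin t$ and integrate by parts.

In general, let $\psi_j$ be the infimal convolution of $\psi$ with $j\abs\cdot$, for large $j$. It is convex and $j$-Lipschitz, and $\abs{\nabla\psi_j}\le\abs S$ $\rho$-a.e. It coincides with $\psi$ near every point of differentiability of $\psi$ at which $\abs S<j$. Apply the equality to the gradients of mollifications of $\psi_j$. These gradients are bounded by $j$, and they and their derivatives converge a.e.\ to $\nabla\psi_j$ and its Alexandrov derivative. Remove the mollification, and then let $j\to\infty$. Fatou's lemma for the nonnegative term $\scal{v,\nabla S\,v}$, and dominated convergence for the other terms, give \eqref{eq:virial}.

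Integrate \eqref{eq:pointwise} against $\rho_{\sin}$ and insert \eqref{eq:force}, \eqref{eq:Daverage} and \eqref{eq:virial}. By (F2), applied conditionally on $(t,x_t)$, and by \eqref{eq:D}, the two terms containing $\nabla S$ add up to at most $2\Es D_t\le4\Delta$. With $m_t=\E[\omega_t\mid x_t,x']$, we arrive at
\begin{equation}\label{eq:master}
U(y)-U(y-w)+\KK+\tfrac12\norm u_{\sin}^2\le\scal{w,F}+6\Delta+B+\Es\left[m_t\scal{u(x_t)+w,r_t}\right].
\end{equation}

\emph{Step 3: the term $B$.} By (F2) and \eqref{eq:D}, $\norm{\E[v_t\mid x_t]}^2\le2D_t$. Hence $B\le C\norm u_{L^2(\rho)}\sqrt\Delta$. It remains to compare $\norm u_{L^2(\rho)}$ with $\norm u_{\sin}$. The curve $(\rho_t)$ solves the continuity equation with velocity field $\E[v_t\mid x_t]$, so by \cite[Theorem 8.3.1]{AGS08}
\[
W_2(\rho,\rho_{\sin})\le\sup_{s,t}W_2(\rho_s,\rho_t)\le\int_0^T\norm{\E[v_t\mid x_t]}\dd t\le C\sqrt\Delta .
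\]
By (F1), data processing, convexity of $\KL$ and \eqref{eq:D},
\[
W_2^2(S_\#\rho_{\sin},S_\#\rho)\le2\KL(\rho_{\sin}\|\rho)\le4\Delta .
\]
The map $S+w$ is optimal from $\rho$ to $(S+w)_\#\rho$. The triangle inequality, passing through $\rho_{\sin}$ and $(S+w)_\#\rho_{\sin}$, therefore yields
\[
\norm u_{L^2(\rho)}=W_2(\rho,(S+w)_\#\rho)\le\norm u_{\sin}+C\sqrt\Delta .
\]
Consequently $B\le\frac14\norm u_{\sin}^2+C\Delta$.

\emph{Step 4: the error due to the kicks.} Given $(x_t,x')$, the vector $h(x_t)$ is fixed. Lemma \ref{lem:kick} gives $\abs{m_t}\le6c$ and
\[
\abs{m_t}\le12c\,\TV\left(\law(v_t\mid x_t,x'),\gamma\right)+3\sqrt\zeta .
\]
By Pinsker's inequality and \eqref{eq:D}, $\norm m_{\sin}\le C(c\sqrt\Delta+\sqrt\zeta)$. Using $\abs{r_t}\le\beta\abs{x_t-x'}$, \eqref{eq:r2} and \eqref{eq:parameters}, we find
\[
\norm{mr}_{\sin}\le\beta(3\sqrt d+2L)\norm m_{\sin}+6c\beta(\zeta+2\sqrt\KK)\le C\left(\sqrt\Delta+\sqrt\zeta+c_0\sqrt\KK\right).
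\]
It follows that
\[
\Es\left[m_t\scal{u(x_t),r_t}\right]\le\tfrac14\norm u_{\sin}^2+C\left(\Delta+\zeta+c_0^2\KK\right).
\]
For the part containing $w$, we use \eqref{eq:r3}, both bounds on $m$, the inequality $\Delta\le\KK$ and \eqref{eq:parameters}:
\begin{align*}
\Es\left[m_t\scal{w,r_t}\right]&\le2\beta\abs w\left(\norm m_{\sin}+6c\sqrt\KK\right)\le C\beta c\abs w\left(\sqrt\KK+\sqrt\zeta/c\right)\\
&\le\tfrac14\KK+Cc_0^2\alpha\abs w^2+\zeta/c^2 .
\end{align*}
Insert these estimates into \eqref{eq:master}. The terms in $\norm u_{\sin}^2$ cancel, and the lemma follows once $Cc_0^2\le\frac14$.
\end{proof}

\paragraph{Contraction over an epoch}
Consider an epoch with $H_0\coloneqq\KL(X_0\|\pi)<\infty$, and continue its chain $(X_k,Y_k)$ indefinitely. Let $M_k$ be the number of kicks in the $k$-th half-turn, and set
\[
H_k=H_0+\zeta\sum_{j=1}^k\E M_j,\qquad\bar H=\E H_N .
\]
We have $\KL((X_0,Y_1)\|\bm\pi)=H_0$, and the reflections preserve $\bm\pi$. Applying Lemma \ref{lem:entropy} conditionally on $Y_k$, we obtain by induction
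\begin{equation}\label{eq:chain}
\KL\left((X_k,Y_k)\|\bm\pi\right)=\KL\left((X_k,Y_{k+1})\|\bm\pi\right)\le H_k,\qquad k\ge1.
\end{equation}
By \eqref{eq:r1}, Jensen's inequality and \eqref{eq:parameters},
\begin{equation}\label{eq:kicks}
\E M_k\le\frac{TL\beta}c\left(3\sqrt d+2\sqrt{H_k}\right)\le\frac{CL}{c_0\sqrt d}\sqrt{d+H_k}.
\end{equation}
Since $H_k-H_{k-1}=\zeta\,\E M_k$, each increment of $\sqrt{d+H_k}$ is at most $C\zeta L/(c_0\sqrt d)$. Thus
\begin{equation}\label{eq:growth}
\sqrt{d+H_k}\le\sqrt{d+H_0}+\frac{Ck\zeta L}{c_0\sqrt d},
\end{equation}
and in particular $\bar H<\infty$.

\begin{lemma}\label{lem:epoch}
There are universal constants $c_0,c_1\in(0,\frac14]$ such that
\[
\KL(X^+\|\pi)\le(1-c_1)\bar H+C\zeta/c^2 .
\]
\end{lemma}

\begin{proof}
Write $Y=Y_N$, $X=X^{\mathrm{end}}$, $H^{\mathrm{in}}=\KL(X^{\mathrm{in}}\|\pi)$ and $H^{\mathrm{end}}=\KL(X\|\pi)$. Conditionally on $Y=y$, the $N$-th half-turn is a half-turn around $y$ started from $\law(X_{N-1}\mid Y=y)$. Denote the associated quantities in \eqref{eq:K} and \eqref{eq:Delta} by $\KK(y)$, $\Delta(y)$ and $F(y)$. By the chain rule, convexity of $\KL$ and \eqref{eq:chain},
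\[
\KL(Y\|\pi*\gamma)+\E\KK(Y)=\KL\left((X_{N-1},Y_N)\|\bm\pi\right)+\zeta\,\E M_N\le\bar H .
\]
Subtracting $\E\Delta(Y)$ from the left-hand side leaves $\KL((X^{\mathrm{in}},Y)\|\bm\pi)$, which is at least $H^{\mathrm{in}}$. Hence
\begin{equation}\label{eq:in}
0\le\E\Delta(Y)\le\bar H-H^{\mathrm{in}},\qquad H^{\mathrm{in}}\le\KL(Y\|\pi*\gamma)+\E\KK(Y).
\end{equation}
Likewise $\KL((X,Y)\|\bm\pi)\le\bar H$. So $P\coloneqq Y-X$ satisfies
\begin{equation}\label{eq:end}
0\le\E\KL\left(\law(P\mid X)\,\|\,\gamma\right)\le\bar H-H^{\mathrm{end}} .
\end{equation}
Since $\bar H<\infty$, all second moments and entropies below are finite.

The vector $P$ is almost centred given $X$. To see this, let $P_j=Y_{j+1}-X_j$. Given $N'=j\ge1$, we have $P=P_j$ with probability $\frac{1-\lambda}{2-\lambda}$ and $P=-P_j$ with probability $\frac1{2-\lambda}$, independently of the chain. Given $N'=0$, the vector $P=G$ is centred and independent of $X$. By (F2) and \eqref{eq:chain}, $\norm{\E[P_j\mid X_j]}^2\le2H_j$. Therefore $\bar P\coloneqq\E[P\mid X]$ satisfies
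\begin{equation}\label{eq:centred}
\norm{\bar P}^2\le\norm{\E[P\mid X,N']}^2\le2\lambda^2\bar H .
\end{equation}

Let $R$ be the Brenier map from $\law(Y)$ to $\pi*\gamma$. Put $\tilde Y=R(Y)$ and $w=Y-\tilde Y$. Since $\alpha\le1$, (F1) gives
\begin{equation}\label{eq:w}
\alpha\norm w^2\le4\KL(Y\|\pi*\gamma)\le4\bar H .
\end{equation}
Write $\Ent(Y)=\int\chi\log\chi$ if $Y$ has density $\chi$, and $\Ent(Y\mid X)$ for the mean of this quantity over the conditional laws. As $\tilde Y$ has density proportional to $e^{-U}$,
\begin{equation}\label{eq:U}
\E\left[U(Y)-U(\tilde Y)\right]=\KL(Y\|\pi*\gamma)+\Ent(\tilde Y)-\Ent(Y).
\end{equation}

Conditionally on $X$, the vector $P-\bar P$ is centred, and its coupling with $\tilde Y=R(X+P)$ is optimal by (F3). Apply (F4) and expand both sides, using $\KL(\xi\|\gamma)=\Ent(\xi)+\frac12\E\abs\xi^2-\log\gamma(0)$ for a random vector $\xi$. The second moments cancel, and we get
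\[
-\E\scal{P-\bar P,\tilde Y}\le\Ent(Y\mid X)+\Ent(\tilde Y\mid X)-2\log\gamma(0).
\]
Moreover $\E\scal{P-\bar P,Y}=\E\abs{P-\bar P}^2\le\E\abs P^2$. Adding the two inequalities gives
\[
\E\scal{P-\bar P,w}\le2\,\E\KL\left(\law(P\mid X)\|\gamma\right)+\Ent(\tilde Y\mid X)-\Ent(Y\mid X).
\]
The difference $\Ent(Y\mid X)-\Ent(Y)$ is the mutual information of $X$ and $Y$. It cannot increase when $Y$ is replaced by $R(Y)$, so $\Ent(\tilde Y\mid X)-\Ent(Y\mid X)\le\Ent(\tilde Y)-\Ent(Y)$. Also $F(Y)=\E[P\mid Y]$, and $w$ is a function of $Y$. Using \eqref{eq:end}, \eqref{eq:centred}, \eqref{eq:w} and $\lambda=c_0\sqrt\alpha$, we conclude that
\begin{equation}\label{eq:outer}
\E\scal{w,F(Y)}=\E\scal{w,P}\le2(\bar H-H^{\mathrm{end}})+\Ent(\tilde Y)-\Ent(Y)+3c_0\bar H .
\end{equation}

Now apply Lemma \ref{lem:subgradient} at $y$ with the vector $y-R(y)$, and average over $y\sim\law(Y)$. The terms $\Ent(\tilde Y)-\Ent(Y)$ in \eqref{eq:U} and \eqref{eq:outer} cancel. With \eqref{eq:in} and \eqref{eq:w}, what remains implies
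\[
\tfrac12H^{\mathrm{in}}\le C(\bar H-H^{\mathrm{in}})+2(\bar H-H^{\mathrm{end}})+Cc_0\bar H+C\zeta/c^2 .
\]
Fix $c_0$ so that Lemma \ref{lem:subgradient} holds and $Cc_0\le\frac14$ here. Adding $\frac12(\bar H-H^{\mathrm{in}})$ to both sides, and recalling that both differences are nonnegative, gives
\[
\tfrac14\bar H\le C\left(\bar H-\tfrac12(H^{\mathrm{in}}+H^{\mathrm{end}})\right)+C\zeta/c^2 .
\]
The lemma follows, because $\KL(X^+\|\pi)\le\frac12(H^{\mathrm{in}}+H^{\mathrm{end}})$ by convexity.
\end{proof}

\paragraph{Global error bound and number of queries}
From now on $c_0$ is absorbed in the constants. Set $\delta=\zeta L/\lambda^2$. Since $\lambda^{-2}\le C\kappa(\sqrt d+L+\kappa d)$, a large choice of $C_0$ makes $\delta/\eps^2$ smaller than any prescribed universal constant. We have $\zeta/c^2\le C\delta$. From \eqref{eq:growth}, $\E N=1/\lambda$ and $\E N^2\le2/\lambda^2$, we get $\bar H\le(1+C\delta)H_0+C\delta$. By Lemma \ref{lem:epoch}, we can therefore fix $C_0$ so that
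\begin{equation}\label{eq:contraction}
\KL(X^+\|\pi)\le\left(1-\frac{c_1}2\right)\KL(X_0\|\pi)+\frac{c_1\eps^2}{32}.
\end{equation}

For the initial law, note that $g(\sqrt\kappa x)\ge g(x)$, because $g$ is convex and minimal at $0$. Together with $\frac\alpha2\abs x^2\le f(x)\le\frac\beta2\abs x^2$, this gives
\[
\frac{d\mu_0}{d\pi}\le\frac{\int e^{-g(x)-\alpha\abs x^2/2}\dd x}{\int e^{-g(x)-\beta\abs x^2/2}\dd x}\le\kappa^{d/2}.
\]
Thus $\KL(\mu_0\|\pi)\le d\ell$. Iterating \eqref{eq:contraction} for $\lceil C_1\ell\rceil$ epochs yields
\begin{equation}\label{eq:KLfinal}
\KL(\hat\pi\|\pi)\le\eps^2/8 .
\end{equation}
The bounds in $\TV$ and $W_2$ follow from Pinsker's inequality and (F1).

It remains to count the queries. By \eqref{eq:contraction}, every epoch starts with $H_0\le Cd\ell$, so \eqref{eq:growth} gives $\sqrt{d+H_k}\le C\sqrt{d\ell}\,(1+k\lambda)$. By \eqref{eq:kicks}, $\E M_k\le C\ell(1+k\lambda)$. By (F1) and \eqref{eq:chain}, $\E\abs{Y_k}^2\le C(d+H_k)/\alpha$. Since $\log(1/\alpha)\le C\ell$, Jensen's inequality shows that constructing $\nu_{Y_k}$ and querying $\nabla f(x')$ also cost at most $C\ell(1+k\lambda)$ in expectation. The expected cost of an epoch is therefore at most
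\[
C\ell\sum_{k\ge1}(1-\lambda)^{k-1}(1+k\lambda)\le\frac{C\ell}\lambda .
\]
The total is at most $C\ell^2/\lambda$, and
\[
\frac1\lambda=\frac1{c_0}\sqrt{\frac\kappa\beta}\le C\left(\kappa^{1/2}(\sqrt d+L)^{1/2}+\kappa^{2/3}d^{1/6}\right).
\]
This proves \eqref{eq:complexity}, and hence Theorem \ref{thm:main} under Assumption \ref{ass:regular}.

\subsection{Removing Assumption \ref{ass:regular}}\label{sec:removing}

Let $g$ be as in Assumption \ref{ass:main}, and normalize $f$ and $g$ as before. For $\eta>0$, consider the Moreau envelope
\[
g_\eta(x)=\min_z\left\{g(z)+\frac{\abs{x-z}^2}{2\eta}\right\}.
\]
It is convex with a Lipschitz gradient, it satisfies $g_\eta\ge g_\eta(0)=0$, and it increases pointwise to $g$ as $\eta\downarrow0$. The measure $\pi^\eta\propto e^{-f-g_\eta}$ is $\alpha$-strongly log-concave with mode $0$. Since $g_\eta\le g$,
\[
\KL(\pi\|\pi^\eta)\le\log\frac{\int e^{-f-g_\eta}}{\int e^{-f-g}}\le\frac{\int\left(e^{-g_\eta(x)}-e^{-g(x)}\right)e^{-\alpha\abs x^2/2}\dd x}{\int e^{-g(x)-\beta\abs x^2/2}\dd x}.
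\]
The right-hand side tends to $0$ by dominated convergence, and it involves only known data. So, without any query, we can choose $\eta$ with $\KL(\pi\|\pi^\eta)\le\eps^2/8$.

Run the algorithm with $g_\eta$ in place of $g$. Its expected number of queries obeys \eqref{eq:complexity}, which does not depend on $\eta$, and $\KL(\hat\pi\|\pi^\eta)\le\eps^2/8$ by \eqref{eq:KLfinal}. By Pinsker's inequality and (F1), both $\pi$ and $\hat\pi$ are within $\eps/2$ of $\pi^\eta$, in $\TV$ and in $\sqrt\alpha W_2$. The triangle inequality completes the proof of Theorem \ref{thm:main}. \qed

\end{document}
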